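# When Graph Convolution Beats Matrix Factorization: Learning Guarantees and Exponential Separations in Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for recommenders based on Graph Convolution Networks (GCNs) do not say whether graph convolution, or its non-linear activation, ever reduces the amount of data needed. We show that each can do so exponentially. We work in mixture models with $r$ items and polynomially many users. Our GCN is wide, has one layer and no self-loops, and is trained to near-optimal BPR loss on interactions held out from its graph. When the user types are well separated, it approaches the Bayes-optimal ranking. On a model built from a random tournament, the linear version reaches recall $1-\varepsilon$ from $O_\varepsilon(1)$ interactions per user. Matrix factorization with weight decay and a fixed sample of negatives stays below $3/4+\varepsilon$, at every stationary point and for every width and decay strength, until each user has $\Omega_\varepsilon(r)$ interactions and negatives. On a second model, the ReLU version needs $O(\log r)$ interactions per user. There, linear GCNs of any depth and width, again with weight decay and sampled negatives, stay near chance until $\Omega_\varepsilon(r)$. These are worst-case separations on constructed distributions.

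## 1 Introduction

A recommender must rank a large catalog for users who have each touched few items. GCNs on the user-item graph are a standard tool for this task. Their natural baseline is matrix factorization (MF), the same model with the convolution deleted. Once its width reaches the number of items, MF can represent every score matrix. Any advantage of a GCN over a tuned MF must therefore come from what training extracts from limited data. We ask whether such an advantage exists, and how large it can be.

**GCN-based Recommendation.** NGCF [2] propagates embeddings through non-linear layers, and LightGCN [3] reports better results after removing the activation. Both are trained with the Bayesian Personalized Ranking (BPR) loss [4]. Carefully tuned MF remains competitive on standard benchmarks [5]. Graph convolution has been interpreted as low-pass filtering [6], and [7] finds that it helps low-degree users most. A one-layer linear GCN has the same form as the asymmetric item-based models NSVD [8] and FISM [9].

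**Generalization Analysis for Recommenders.** Our starting point is [1], which bounds the generalization gap of GCN-based recommenders and reads the bound as support for dropping the activation. Related bounds cover link prediction [10] and neural collaborative filtering [11]. Upper bounds of this kind cannot show that one method needs more data than another. The limits on MF proved in [12] concern small width. In mixture models, Kleinberg and Sandler [13] gave a purpose-built algorithm whose number of interactions per user does not depend on the catalog size; see also [14]. We know of no earlier theorem that separates a trained GCN from MF over all widths and decay strengths.

**Contributions and paper structure.** We prove the following.

1) In Section 3, we bound the ranking regret of a trained one-layer GCN against the Bayes-optimal ranking, for well-separated user types. The linear GCN needs a number of interactions per user that is independent of $r$, without being told the mixture.

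2) In Section 4, we identify a symmetry, *reciprocity*, shared by MF with sampled negatives, iALS, PureSVD and EASE. On a random tournament, every reciprocal recommender needs $\Omega(r)$ data per user. A second theorem treats wide MF with averaged negatives and infinitely many users.

3) In Section 5, we prove an $\Omega(r)$ lower bound for linear GCNs with weight decay and sampled negatives, on a model that a ReLU GCN learns from $O(\log r)$ interactions per user. We then collect the separations.

The lower bounds use the representer theorem [15] and the counting of sign patterns [16, 17]. Section 6 lists what remains open. The paper contains no experiments, and all proofs are in the appendix.

## 2 Preliminary

We first describe the data, then the network, then the instances used for the separations. The letter $C$ denotes absolute constants.

### 2.1 Problem Formulation

There are $n$ users and a set $\mathcal I$ of $r$ items. A *mixture model* consists of $T$ types, a prior on them, and a distribution $\theta_\tau$ on $\mathcal I$ for each type $\tau$. Each user $u$ independently draws a hidden type $\tau_u$, and then draws interactions i.i.d. from $\theta_{\tau_u}$. *Negatives* are drawn uniformly from $\mathcal I$, once, before training. All users have the same number of interactions and the same number of negatives.

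A recommender gives each user a score vector $f_u\in\mathbb R^r$. Let $l(z)=\log(1+e^{-z})$ and write $\theta=\theta_{\tau_u}$. The BPR risk of user $u$ and its Bayes value are

$$\mathcal L_u(f)=\frac1r\sum_{i,j}\theta(i)\,l\big(f_u(i)-f_u(j)\big),\qquad \mathcal L_u^*=\frac1r\sum_{i:\theta(i)>0}\sum_j\theta(i)\log\Big(1+\frac{\theta(j)}{\theta(i)}\Big).$$

The ranking regret is

$$\mathrm{Reg}_u=\frac1r\sum_{i,j:\ \theta(i)>\theta(j)}\big(\theta(i)-\theta(j)\big)\,\mathbf 1\{f_u(i)\le f_u(j)\}\in[0,1].$$

It is the shortfall from the optimal AUC, with ties counted as errors.

### 2.2 GCN-based Recommendation

The graph is built from $D\ge3$ interactions per user. Let $N_{ui}$ count those of $u$ with $i$, and let $p_u(i)=N_{ui}/D$. Every node $v$ has a trainable embedding $x_v\in\mathbb R^d$. The network is

$$e_u=\phi\Big(\sum_i p_u(i)\,x_i\Big),\qquad e_i=\phi\Big(\frac{\sum_u N_{ui}\,x_u}{\sum_u N_{ui}}\Big),\qquad f_u(i)=\langle e_u,e_i\rangle, \tag{1}$$

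with $e_i=0$ for isolated items. The activation $\phi$ is the identity or ReLU. With the identity, (1) is a one-layer LightGCN with random-walk normalization that outputs its last layer.

The training loss $\hat{\mathcal L}$ is the average of $l(f_u(i)-f_u(j))$ over $m=nD$ triplets $(u,i,j)$. Each user supplies $D$ triplets, each with its own negative $j$. In **split training**, the positives $i$ are $D$ further interactions, so the graph is separate from the triplets, as in the theory of [1]. In **joint training**, the positives are the $D$ interactions in the graph.

A network is *$\eta$-trained* if $\hat{\mathcal L}$ is within $\eta$ of its infimum over the allowed parameters. On any given data set, this includes the minimizers under sufficiently small weight decay.

### 2.3 Core-Tail Models

In a *core-tail model* the prior is uniform. Each type has disjoint item sets $\mathcal C_\tau$ (the core) and $\mathcal B_\tau$ (the tail), and

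$$\theta_\tau=\tfrac23\,\mathrm{Unif}(\mathcal C_\tau)+\tfrac13\,\mathrm{Unif}(\mathcal B_\tau).$$

The core is easy to spot, so the task is to find the tail. We recommend the $|\mathcal B_\tau|$ highest-scored items outside the core, breaking ties at random. The recall $\mathrm{Rec}_u$ is the expected fraction of the tail in this list. We write $\overline{\mathrm{Rec}}=\mathbb E\frac1n\sum_u\mathrm{Rec}_u$. We use three such models.

- **Random tournament.** Orient each pair of items by a fair coin. The types are the items $c$, with core $\{c\}$ and tail $\{j:c\to j\}$.
- **Paley genres.** Let $q\equiv3\pmod4$ be prime, and split the catalog into $q$ genres of $k$ items, indexed by $\mathbb F_q$. Type $c$ has genre $c$ as its core. Its tail is the union of the genres $c'$ for which $c'-c$ is a nonzero square.
- **Random pairs.** The types are the $\binom r2$ pairs of items, and each pair is its own core. Every other item joins its tail by a fair coin.

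For the random models we take $r$ above an absolute constant. Call a model *balanced* if $\big||\mathcal B_\tau|-r/2\big|\le2\sqrt{r\log r}$ for all $\tau$. By Hoeffding's inequality, both random models are balanced with probability $1-o(1)$. In all three models, random guessing has recall about $1/2$.

## 3 Learning Guarantee for GCN-based Recommender Systems

We first relate regret to risk, then construct a network with small risk, and then account for training.

**Assumptions.** Every item has marginal interaction probability at least $\nu>0$. In addition, one of the following holds.

- **(A1)** $\phi$ is the identity, $d\ge r$, and there is $\Gamma>0$ with $\|\sum_\tau a_\tau\theta_\tau\|_1\ge\Gamma\|a\|_1$ for all $a\in\mathbb R^T$.
- **(A2)** $\phi$ is ReLU, $d\ge2T$, and there is $\Delta\in(0,2]$ such that each $\tau$ has some $a_\tau\in[-1,1]^r$ with $\langle a_\tau,\theta_\tau-\theta_\sigma\rangle\ge\Delta$ for all $\sigma\ne\tau$.

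Condition (A1) is the $\ell_1$-independence of [13]. Condition (A2) only asks that the types be in convex position with a margin.

**Lemma 1** (Regret transfer). *Let $z_{ij}=-z_{ji}$, with $z_{ij}\le0$ whenever $f_u(i)\le f_u(j)$. Then*

$$\mathrm{Reg}_u^2\le2\Big(\frac1r\sum_{i,j}\theta(i)\,l(z_{ij})-\mathcal L_u^*\Big).$$

*In a core-tail model with $|\mathcal B_\tau|\ge r/3$, also $1-\mathrm{Rec}_u\le3\sqrt{\mathrm{Reg}_u}$.*

The first inequality is a standard calibration bound; compare [18].

**Lemma 2** (Approximation). *There are $H,V\in\mathbb R^{r\times d}$, with $V\ge0$ under (A2), such that $f^\circ_u=V\phi(H^\top p_u)$ satisfies $\mathbb E[\mathcal L_u(f^\circ)-\mathcal L_u^*]\le\epsilon_D$, where*

$$\epsilon_D=\frac3D+\frac{\log^2D}{2\Gamma^2D}\ \text{ under (A1)},\qquad \epsilon_D=5DT\,e^{-D\Delta^2/18}\ \text{ under (A2)}.$$

*Under (A1), $f_u^\circ=M^{\circ\top}p_u$ for a matrix with $|M^\circ_{ij}|\le(\log D)/\Gamma$.*

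**Theorem 1** (Split training). *Let $v=r^2$ under (A1) and $v=rd\log(2d)$ under (A2). Every $\eta$-trained network (1) satisfies*

$$\mathbb E\,\frac1n\sum_u\mathrm{Reg}_u^2\le C\Big(\epsilon_D+\eta+\log m\,\sqrt{\frac vm}+\frac{rD}{\nu n}\Big).$$

**Remark 1.** The term $\epsilon_D$ is the only one that more users cannot reduce, apart from the optimization error. Under (A1) it depends on neither $r$ nor $T$. The comparator uses the bounded left inverse of [13]; the theorem says that ordinary BPR training does as well without constructing it. Under (A1), training is logistic regression in an item-item matrix, and hence convex.

Joint training lets each target leak into its own prediction. A norm constraint controls the leak.

**Theorem 2** (Joint training). *Consider a balanced tournament model with $D\le r$, $n\ge r^4$, $d\ge r$ and $\phi$ the identity. Constrain all embeddings by $\|x_v\|^2\le15\sqrt r\log D$. Every $\eta$-trained network (1) satisfies*

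$$\mathbb E\,\frac1n\sum_u\mathrm{Reg}_u^2\le C\Big(\frac{\sqrt r\,\log D}{D}+\eta\Big).$$

## 4 Lower Bounds without Graph Convolution

A user's *record* lists all of their interactions and negatives. Let $s\ge1$ be its length, and let $R_u$ be the set of items in it. Split training has $s=3D$. From now on, negatives may also be drawn uniformly from the items the user has not interacted with. Define

$$\psi(x)=\sqrt{x\log(e/x)}\ \text{ for }0<x\le1,\qquad \psi(x)=1\ \text{ for }x>1.$$

This function is nondecreasing and tends to $0$ as $x\to0$. It satisfies $\psi(ax)\le\sqrt a\,\psi(x)$ for $a\ge1$.

### 4.1 Reciprocal Recommenders

**Definition 1.** Scores are *reciprocal* if there are a symmetric matrix $K$, numbers $a_j>0$ and $b_j$, and coefficients $\alpha_{ui}$ such that

$$f_u(j)=a_j\sum_{i\in R_u}\alpha_{ui}K_{ij}+b_j\qquad\text{for all $u$ and all }j\notin R_u. \tag{2}$$

They are *positive* if $\alpha_{ui}\ge0$ whenever $i$ is not a negative of $u$.

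All quantities in (2) may depend on the data, and even on the true model, in any way.

**Lemma 3** (MF is reciprocal). *Let $f_u(j)=\langle e_u,e_j\rangle+b_j$, with free embeddings of any width. Consider an objective*

$$\sum_u\Phi_u\big((f_u(i))_{i\in R_u}\big)+\sum_u\lambda_u\|e_u\|^2+\Omega, \tag{3}$$

*where $\Phi_u$ is differentiable, $\lambda_u>0$, and $\Omega$ does not involve the user embeddings. Every point that is stationary in the user embeddings is reciprocal, also under constraints on the norms $\|e_u\|$. It is positive if each $\Phi_u$ is nonincreasing in the scores of the items that are not negatives of $u$.*

*Stationary points of iALS [19] with a common $\lambda_u$ are reciprocal. PureSVD [20] and EASE [21] are positive reciprocal.*

The positive case includes BPR, sampled softmax, and the IMix loss of [1] applied to a user's sampled triplets.

**Theorem 3** (Lower bound for reciprocal recommenders). *With probability $1-o(1)$ over the random tournament, the following holds for all $n$ and $s$. Every reciprocal recommender satisfies*

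$$\overline{\mathrm{Rec}}\le\beta+C\,\psi\Big(\frac{s+\log r}{r}\Big)+C\sqrt{\frac{r^2s\log r}{n}},$$

*where $\beta=3/4$ if it is positive and $\beta=7/8$ otherwise.*

**Remark 2.** If $c\to j$, then type $c$ likes $j$ while type $j$ dislikes $c$. The single number $K_{cj}=K_{jc}$ must serve both. The other items in a record could compensate, and the proof shows that together they supply only a low-rank correction. The order $s=\Omega(r)$ is optimal: with $O(r\log(1/\varepsilon))$ interactions, listing the user's own items already gives recall $1-\varepsilon$.

### 4.2 Averaged Negatives

Resampling negatives in every epoch corresponds to averaging the loss over all of them, which (3) does not cover. Suppose each user has $D$ interactions, with count vector $N\in\mathbb N^r$. For a distribution $P$ on count vectors, let

$$J_P=\sum_NP(N)\Big[\frac1r\sum_{i,j}N_i\,l\big(\langle e_N,e_i-e_j\rangle\big)+\lambda\|e_N\|^2\Big]+\lambda'\sum_j\|e_j\|^2 .$$

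If $P$ is the empirical distribution, this is the MF training objective, since users with equal counts get equal embeddings at a minimizer. If $P$ is the true law, it is the objective with infinitely many users.

**Theorem 4** (Wide MF finds no new genre). *Consider the Paley genre model, with any $D\ge1$, $\lambda,\lambda'>0$ and $d\ge r$. For the true law $P$, every global minimizer of $J_P$ gives equal scores to all items in the genres a user has not visited. Hence*

$$\mathrm{Rec}_u\le\frac12+\frac{2D}{q-1}.$$

*For global minimizers of the empirical objective, the differences between these scores tend to $0$ almost surely as $n\to\infty$, with the other parameters fixed.*

**Remark 3.** Theorem 1 applies to this model with $\Gamma=1/3$. A user repeats an item with probability at most $D^2/k$, so this failure does not rely on repeated interactions. For finite $n$, the theorem controls score differences but not their signs.

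## 5 Lower Bound without Non-linear Activation

A *linear GCN* of depth $L\ge0$ has output embeddings

$$E=\sum_{k=0}^L\tilde A^kXW_k,\qquad f_u(j)=\langle e_u,e_j\rangle.$$

Here $X$ holds the trainable embeddings as rows. The matrix $\tilde A$ is supported on the edges of the interaction graph, and the $W_k$ are arbitrary. This includes MF and LightGCN with any normalization and layer weights.

We call the network *stationary* if it is stationary in the user embeddings $x_u$ for an objective (3), with $\|x_u\|^2$ in place of $\|e_u\|^2$ and with $\Omega$ not involving the $x_u$. If $W_0=0$, the theorem below holds without stationarity.

**Theorem 5** (Lower bound for linear GCNs). *With probability $1-o(1)$ over the random pair model, the following holds for all $n$ and $s$. Every stationary linear GCN, of any depth and width, satisfies*

$$\overline{\mathrm{Rec}}\le\frac12+C\,\psi\Big(\frac{s+\log r}{r}\Big)+\frac r{\sqrt n}.$$

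Combining the upper and lower bounds gives our main result.

**Theorem 6** (Separations). *For every $\varepsilon>0$ there are $C_\varepsilon,c_\varepsilon>0$ with the following property. Let $r$ be large in terms of $\varepsilon$, let $n\ge r^4$, and let $\eta\le c_\varepsilon$. The following hold with probability $1-o(1)$ over the model.*

*(i) On the random tournament, the $\eta$-trained linear network (1) of width $r$ has $\overline{\mathrm{Rec}}\ge1-\varepsilon$ under split training with $D=\lceil C_\varepsilon\rceil$. The same holds under the joint training of Theorem 2 with $D=\lceil C_\varepsilon\sqrt r\log r\rceil$. Every positive reciprocal recommender with $s\le c_\varepsilon r$ has $\overline{\mathrm{Rec}}\le3/4+\varepsilon$.*

*(ii) On the random pair model, the $\eta$-trained ReLU network (1) of width $r(r-1)$ has $\overline{\mathrm{Rec}}\ge1-\varepsilon$ under split training with $D=\lceil900\log r\rceil$. Every stationary linear GCN with $s\le c_\varepsilon r$ has $\overline{\mathrm{Rec}}\le1/2+\varepsilon$.*

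**Role of graph convolution.** In MF, the vector through which an item shapes a user is also the vector by which the item is scored. In (1) these are different vectors, $x_i$ and $e_i$, so influence between items can have a direction. Part (i) shows that this can be worth a factor of order $r$ in data per user.

**Role of non-linear activation.** In a linear GCN, each item of a record contributes from a fixed three-dimensional space of score vectors. It therefore cannot give each *pair* of items a meaning of its own, which one ReLU layer can. By part (ii), removing the activation can cost exponentially many more interactions, whatever its effect on the generalization gap.

## 6 Conclusion and Future Work

On suitable mixture models, graph convolution and non-linear activation each reduce the data needed per user exponentially. We do not claim that benchmark data resemble these models. Our upper bounds need large width and polynomially many users, and we give no efficient training algorithm for the ReLU network.

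Three questions remain. The first is whether the upper bounds extend to LightGCN with positive weight on its input layer. The second is whether the failure of MF with averaged negatives extends to widths below $r$. The third is whether joint training of (1) really needs about $\sqrt r$ interactions per user.

## A Proofs of Lemmas 1 and 2

We first state the published results used in the appendix.

**Fact 1** (Warren's bound, as in [22]). *A list of $M\ge p$ real polynomials of degree at most $g$ in $p$ variables takes at most $(8egM/p)^p$ sign vectors in $\{-1,0,1\}^M$.*

**Fact 2** ([23, 24]). *Let a class of functions into $[0,\Lambda]$ have pseudo-dimension at most $v$. Over $m$ independent samples, the expected uniform deviation of averages from their means is at most $C\Lambda\sqrt{v/m}$. Composition with a monotone function does not increase pseudo-dimension.*

**Fact 3** ([25], chirotopes determine covectors). *The set of sign vectors of $Mx$, as $x$ varies, is determined by the signs of the minors of $M$.*

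**Fact 4** ([26]). *If $Y$ has $r$ columns and $d\ge r$, then the minimum of $\lambda\|U\|_F^2+\lambda'\|V\|_F^2$ over width-$d$ factorizations $Y=UV^\top$ is $2\sqrt{\lambda\lambda'}\,\|Y\|_*$. It is attained with $VV^\top=\sqrt{\lambda/\lambda'}\,(Y^\top Y)^{1/2}$.*

*Proof of Lemma 1.* Diagonal terms contribute equally to the risk and to $\mathcal L_u^*$. Take a pair $i\neq j$ with $a=\theta(i)/r\ge b=\theta(j)/r$ and $a>0$. Its contribution to the excess risk is

$$(a+b)\,\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac a{a+b}\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac1{1+e^{-z_{ij}}}\big)\Big)\ge0.$$

If $z_{ij}\le0$, Pinsker's inequality bounds this below by $(a-b)^2/(2(a+b))$. The weights $a+b$ sum to at most $1$ over pairs, so Cauchy–Schwarz gives the first claim.

For the second claim, suppose the list misses $k$ tail items. Then it contains $k$ items with $\theta=0$, each scored at least as high as every missed item. Hence

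$$\mathrm{Reg}_u\ge\frac{k^2}{3r|\mathcal B_\tau|}\ge\frac19\Big(\frac k{|\mathcal B_\tau|}\Big)^2 .\qquad\square$$

*Proof of Lemma 2.* **Step 1: Bounded targets.** Fix $t>0$ and a type $\tau$. Let $\rho_j=r\theta_\tau(j)$, let $\bar\rho_j$ be $\rho_j$ clipped to $[e^{-t},e^t]$, and let $y_\tau(j)=\log\bar\rho_j$. Then $\bar\rho_j\le\rho_j+e^{-t}$ and $1/\bar\rho_i\le1/\rho_i+e^{-t}$. Therefore

$$l\big(y_\tau(i)-y_\tau(j)\big)=\log\Big(1+\frac{\bar\rho_j}{\bar\rho_i}\Big)\le\log\Big(1+\frac{\rho_j}{\rho_i}\Big)+e^{-t}\Big(\rho_j+\frac1{\rho_i}+1\Big).$$

For uniform $j$ we have $\mathbb E\rho_j=1$, and for $i\sim\theta_\tau$ we have $\mathbb E[1/\rho_i]\le1$. So $y_\tau$ has excess risk at most $3e^{-t}$.

**Step 2: Case (A1).** Take $t=\log D$. For each $j$, consider the functional $\sum_\tau a_\tau\theta_\tau\mapsto\sum_\tau a_\tau y_\tau(j)$. By (A1) it is well defined and has norm at most $t/\Gamma$ with respect to $\ell_1$. Hahn–Banach extends it to a vector with entries bounded by $t/\Gamma$. Use this vector as column $j$ of $M^\circ$, so that $M^{\circ\top}\theta_\tau=y_\tau$. Take $H=I$ and $V=M^{\circ\top}$, padded with zero columns.

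Given the type, $f^\circ_u(i)-f^\circ_u(j)$ has mean $y_\tau(i)-y_\tau(j)$ and variance at most $4t^2/(\Gamma^2D)$. Since $l''\le1/4$, the risk increases by at most one eighth of this variance.

**Step 3: Case (A2).** Take $t=D$, and define

$$z_\sigma=2+\frac3\Delta\langle a_\sigma,p_u-\theta_\sigma\rangle,\qquad g_\sigma=\phi(z_\sigma)-\phi(z_\sigma-1)\in[0,1].$$

Both $z_\sigma$ and $z_\sigma-1$ are linear in $p_u$, because its entries sum to $1$. Use them as the $2T$ coordinates of $H^\top p_u$. Give item $j$ the corresponding nonnegative entries $t+y_\sigma(j)$ and $t-y_\sigma(j)$. Up to a term independent of $j$, we get $f_u^\circ(j)=\sum_\sigma g_\sigma y_\sigma(j)$.

For a user of type $\tau$, the mean of $z_\tau$ is $2$, and the mean of every other $z_\sigma$ is at most $-1$. By Hoeffding's inequality, each $g_\sigma$ differs from $\mathbf 1\{\sigma=\tau\}$ with probability at most $e^{-D\Delta^2/18}$. As $l$ is 1-Lipschitz, the expected excess risk is at most

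$$3e^{-D}+2DTe^{-D\Delta^2/18}\le\epsilon_D.\qquad\square$$

## B Proof of Theorem 1

**Step 1: The comparator is available.** For a unit vector $w$, we have $\langle p_u,w\rangle^2\le1$ and $\mathbb E\langle p_u,w\rangle^2\ge\nu/D$. So $\langle p_u,w\rangle\ne0$ with probability at least $\nu/D$. While the vectors $p_u$ seen so far span a proper subspace, each new user enlarges it with at least this probability. By Markov's inequality, the event $\mathcal E$ that the count matrix $N$ has rank $r$ fails with probability at most $rD/(\nu n)$.

On $\mathcal E$, the user embeddings can produce arbitrary item pre-activations in (1). Hence $f^\circ$ is a network of the form (1).

**Step 2: Complexity.** Every network (1) has margins $\langle\phi(H^\top p),V_i-V_j\rangle$ for some $H,V\in\mathbb R^{r\times d}$, where $V_i$ denotes row $i$. For the identity, these functions of $(p,i,j)$ lie in a space of dimension $r^2$. Their pseudo-dimension is thus at most $r^2$.

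For ReLU, suppose $k\ge2rd$ points are shattered. Apply Fact 1 first to the $kd$ pre-activations, which are linear in $H$. Then apply it, for each activation pattern, to the $k$ thresholded margins, which are quadratic in $(H,V)$. This gives

$$2^k\le\Big(\frac{8ek}{r}\Big)^{rd}\Big(\frac{8ek}{rd}\Big)^{2rd},$$

so $k\le Crd\log(2d)$.

**Step 3: Regret.** Let $\bar l(z)$ be $l$ applied to $z$ clipped to $[-\log m,\log m]$. Then $\bar l\le l+1/m$ and $\bar l\le2\log m$. Let $Z$ be the supremum over $(H,V)$ of the difference between the average $\bar l$-risk and the $\bar l$-training loss. Given the types and the graph, the triplets are independent. Fact 2 then gives $\mathbb EZ\le C\log m\sqrt{v/m}$.

On $\mathcal E$, Lemma 1 with clipped margins yields

$$\frac1{2n}\sum_u\mathrm{Reg}_u^2\le\hat{\mathcal L}(f^\circ)-\frac1n\sum_u\mathcal L_u^*+\eta+\frac1m+Z.$$

The event $\mathcal E$ depends only on the graph. Given the types and the graph, $\hat{\mathcal L}(f^\circ)-\frac1n\sum_u\mathcal L_u^*$ has mean $\frac1n\sum_u(\mathcal L_u(f^\circ)-\mathcal L_u^*)\ge0$. By Lemma 2, its expectation on $\mathcal E$ is at most $\epsilon_D$. Outside $\mathcal E$, use $\mathrm{Reg}_u\le1$. $\square$

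## C Proof of Theorem 2

Let $t=\log D$ and $B=15\sqrt r\,t$. Every feasible network has $f_u=M^\top p_u$ with $|M_{ij}|=|\langle x_i,e_j\rangle|\le B$.

When the cores are disjoint, the triangle inequality gives

$$\Big\|\sum_\tau a_\tau\theta_\tau\Big\|_1\ge\tfrac23\|a\|_1-\tfrac13\|a\|_1 .$$

So (A1) holds with $\Gamma=1/3$, and Lemma 2 provides $M^\circ$ with entries bounded by $3t$.

**Step 1: The comparator is feasible.** Let $Q_{jc}$ be the fraction of the edges at item $j$ that come from users of type $c$. By balance, all out-degrees are at least $0.45r$ and all in-degrees are at most $0.55r$. The i.i.d. variables $p_u(j)(\mathbf 1\{\tau_u=j\}-0.6)$ therefore have mean at least

$$\frac1r\Big(0.4\cdot\frac23-0.6\cdot\frac{11}{27}\Big)=\frac1{45r}.$$

By Hoeffding's inequality, $Q_{jj}>0.6$ for all $j$, except with probability $re^{-2n/(45r)^2}\le CB/D$.

On this event $Q$ is row-stochastic and diagonally dominant, so $\|Q^{-1}\|_{\infty\to\infty}\le5$. Let $x_i$ be $\sqrt B$ times the $i$-th basis vector. Let $x_u$ be row $\tau_u$ of $Q^{-1}M^{\circ\top}/\sqrt B$, padded with zeros. This network realizes $M^\circ$, and $\|x_u\|^2\le r(15t)^2/B=B$.

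**Step 2: The leak is small.** Fix $M\in[-B,B]^{r\times r}$ and a triplet $(u,i,j)$. Replace the occurrence of $i$ inside $p_u$ by an independent interaction of the same user. The margin changes by at most $4B/D$, and the modified loss has expectation $\mathbb E\mathcal L_u$. So the expected training loss and the expected risk differ by at most $4B/D$.

A user's training loss minus their risk is i.i.d. across users. It is bounded by $CB$ and is 4-Lipschitz in the max-entry norm of $M$. Dudley's entropy bound [24] over the $r^2$-dimensional cube gives an expected uniform deviation of at most $CBr/\sqrt n\le CB/D$. Hence

$$Z=\sup_M\Big|\hat{\mathcal L}-\frac1n\sum_u\mathcal L_u\Big|\quad\text{satisfies}\quad\mathbb EZ\le CB/D.$$

**Step 3: Regret.** On the event of Step 1, the average risk of the trained network exceeds that of $M^\circ$ by at most $\eta+2Z$. Since $t\le\sqrt r$, we have $\epsilon_D\le CB/D$. Lemmas 1 and 2 finish the proof. $\square$

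## D Proofs of Section 4

### D.1 Proof of Lemma 3

Let $g_{ui}$ be the derivative of $\Phi_u$ in $f_u(i)$. Stationarity gives

$$2\lambda_ue_u=-\sum_{i\in R_u}g_{ui}\,e_i.$$

A norm constraint only adds a nonnegative multiplier to $\lambda_u$. So (2) holds with $K_{ij}=\langle e_i,e_j\rangle$, $a_j=1$ and $\alpha_{ui}=-g_{ui}/(2\lambda_u)$. The claim about signs follows.

iALS has no biases and adds $w\sum_jf_u(j)^2$ for each user, with $w\ge0$. Let $V$ hold the item embeddings as rows. The same computation gives $K=V(wV^\top V+\lambda I)^{-1}V^\top$.

PureSVD multiplies the user's interaction vector by a symmetric projection. EASE gives unseen items the scores $-\sum_iN_{ui}S_{ij}/S_{jj}$, where $S=(N^\top N+\lambda I)^{-1}$. Take $K=-S$ and $a_j=1/S_{jj}$. $\square$

### D.2 Proof of Theorem 3

For a user of type $\tau$, define

$$\mathrm{err}_u=\min_{\vartheta\in\mathbb R}\frac1r\,\#\big\{j\notin\mathcal C_\tau:\ \mathbf 1\{f_u(j)>\vartheta\}\ne\mathbf 1\{j\in\mathcal B_\tau\}\big\}.$$

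**Lemma D.1.** *In a balanced model, $\mathrm{Rec}_u\le1-\mathrm{err}_u+4\sqrt{(\log r)/r}$.*

*Proof.* The list has equally many false positives and false negatives, so its expected number of errors is $2|\mathcal B_\tau|(1-\mathrm{Rec}_u)$. With random tie-breaking, this is a convex combination of the error counts of two thresholds. It is therefore at least $r\,\mathrm{err}_u$. Now use balance. $\square$

**Lemma D.2.** *With probability at least $1-2e^{-r}$ over the tournament, for all $k\ge1$ and all antisymmetric $W$ of rank at most $k$,*

$$\sum_{c\to j}\operatorname{sgn}W_{cj}\le4r^2\psi(k/r).$$

*Proof.* The claim is trivial for $k>r/2$. Otherwise, the entries of a matrix of rank at most $k$ are quadratics in $2rk$ variables. By Fact 1, there are at most $(8er/k)^{2rk}$ sign matrices.

For a fixed antisymmetric sign matrix, the sum has at most $r^2/2$ independent centered terms in $[-1,1]$. It exceeds $y$ with probability at most $e^{-y^2/r^2}$. Take

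$$y^2=3r^3k\log(8er/k)\le16r^4\psi(k/r)^2.$$

The union bound for this $k$ is at most $e^{-rk}$. Sum over $k$. $\square$

Fix a balanced tournament that satisfies Lemma D.2. We may assume $s\le2r/3$, since the theorem is trivial otherwise. The proof has four steps.

**Step 1: Give each user the best coefficients.** Write $\omega=(K,a,b)$. For a type $c$ and a set $R\ni c$, let $g_\omega(c,R)$ be the minimum of

$$\frac1r\,\#\Big\{j\ne c:\ \mathbf 1\Big\{a_j\sum_{i\in R}\alpha_iK_{ij}+b_j>\vartheta\Big\}\ne\mathbf 1\{c\to j\}\Big\}$$

over $\alpha\in\mathbb R^R$ and $\vartheta\in\mathbb R$. In the positive case, also require $\alpha_c\ge0$. By (2),

$$\mathrm{err}_u\ge g_\omega\big(\tau_u,R_u\cup\{\tau_u\}\big)-s/r, \tag{4}$$

unless the item $\tau_u$ is a negative of $u$. That exception has probability at most $3s/r$.

**Step 2: Couple the records of all types.** Draw one sequence $z_1,z_2,\dots$ of independent uniform items. For each type $c$, generate a record from this same sequence, interactions first.

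Independent coins decide which interactions equal $c$. Every other entry has, given the past, a law $\pi$ with $\max\pi\le3/r$. Generate it by reading the next unread items $z$ in turn, accepting each with probability $r\pi(z)/3$, until one is accepted. The record then has the correct distribution, and each item read is accepted with conditional probability $1/3$.

Let $h=6s+\lceil24\log r\rceil$ and $\mathcal H=\{z_1,\dots,z_h\}$. Let $R^c$ consist of $c$ and the items in its record. Call $c$ *good* if $R^c\subseteq\mathcal H\cup\{c\}$. By the Chernoff bound,

$$\Pr[c\text{ is not good}]\le\Pr[\mathrm{Bin}(h,1/3)<s]\le e^{-h/24}\le1/r.$$

**Step 3: Use the symmetry of $K$.** Fix $\omega$. For each good $c$, choose coefficients $\alpha_{ci}$ and a threshold $\vartheta_c$ that attain $g_\omega(c,R^c)$. Raise $\vartheta_c$ slightly so that no score equals it. If $\alpha_{cc}=0$, make it slightly positive. Neither change alters a prediction.

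Put $\sigma_c=\operatorname{sgn}\alpha_{cc}$ and

$$Z_{cj}=\frac1{\alpha_{cc}}\Big(\frac{\vartheta_c-b_j}{a_j}-\sum_{i\in R^c\setminus\{c\}}\alpha_{ci}K_{ij}\Big).$$

The prediction for $(c,j)$ is then $\mathbf 1\{\sigma_c(K_{cj}-Z_{cj})>0\}$. For the other types, set $\sigma_c=1$ and $Z_{cj}=0$, and predict by the same formula.

Every row of $Z$ lies in the span of $(1/a_j)_j$, $(b_j/a_j)_j$ and the rows of $K$ indexed by $\mathcal H$. So $Z$ has rank at most $h+2$, and

$$W_{cj}=(\sigma_c+\sigma_j)(Z_{jc}-Z_{cj})$$

defines an antisymmetric matrix of rank at most $4(h+2)$.

Suppose that $c\to j$, that $\sigma_c=\sigma_j$, and that the predictions for $(c,j)$ and $(j,c)$ are both correct. Since $K_{cj}=K_{jc}$,

$$\sigma_cZ_{cj}<\sigma_cK_{cj}\le\sigma_cZ_{jc},$$

and thus $W_{cj}>0$. So every arc with $\sigma_c=\sigma_j$ and $W_{cj}\le0$ causes an error.

Let $\Pi$ be the number of pairs with equal signs, and let $\xi=\psi(4(h+2)/r)$. The matrix $W$ vanishes on all other pairs. By Lemma D.2, at most $\Pi/2+2r^2\xi$ arcs have $W_{cj}>0$. Hence there are at least $\Pi/2-2r^2\xi$ errors.

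In the positive case $\Pi=\binom r2$, and in general $\Pi\ge r^2/4-r/2$. Each type that is not good accounts for at most $r$ errors, and the expected number of such types is at most one. Dividing by $r^2$ and taking expectations gives

$$\mathbb E\,g_\omega\big(\tau_u,R_u\cup\{\tau_u\}\big)\ge1-\beta-C\psi\Big(\frac{s+\log r}r\Big)\qquad\text{for every fixed }\omega. \tag{5}$$

**Step 4: Let $\omega$ depend on the data.** Fix $c$ and $R$ with $|R|\le s+1$. The available predictions are read from the signs of the linear forms

$$(\alpha,\vartheta,\gamma)\mapsto\sum_{i\in R}\alpha_iK_{ij}-\frac{\vartheta}{a_j}+\gamma\frac{b_j}{a_j},\qquad j\in\mathcal I,$$

subject to $\gamma>0$ and, in the positive case, $\alpha_c\ge0$. Adjoin the coordinate forms $\gamma$ and $\alpha_c$, and apply Fact 3. It follows that the whole function $g_\omega$ is determined by the signs of the minors of order at most $s+3$ of the $r\times(r+2)$ matrix $[\,K\mid1/a\mid b/a\,]$.

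These minors are at most $r^{Cs}$ polynomials, of degree at most $s+3$, in at most $3r^2$ variables. By Fact 1, there are at most $\exp(Cr^2s\log r)$ distinct functions $g_\omega$. They take values in $[0,1]$, and the users are i.i.d. Hoeffding's maximal inequality gives

$$\mathbb E\sup_\omega\Big(\mathbb Eg_\omega-\frac1n\sum_ug_\omega\big(\tau_u,R_u\cup\{\tau_u\}\big)\Big)\le C\sqrt{\frac{r^2s\log r}n}.$$

Combining this with (4), (5) and Lemma D.1 proves the theorem. $\square$

### D.3 Proof of Theorem 4

**Step 1: Reduce to a convex problem.** Let $F$ have one row of scores for each count vector $N$ in the support of $P$. Let $L_N(f)=\frac1r\sum_{i,j}N_i\,l(f_i-f_j)$, and regard $P$ also as a diagonal matrix. By Fact 4, the score matrix of every minimizer of $J_P$ minimizes

$$\tilde J(F)=\sum_NP(N)L_N(F_N)+2\sqrt{\lambda\lambda'}\,\|P^{1/2}F\|_* .$$

Each $L_N$ is invariant under adding a constant, and strictly convex in every other direction. Centering the rows does not increase the nuclear norm. Hence all minimizers have the same centered version $F^\circ$, which is itself a minimizer.

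**Step 2: Symmetry removes the direction of the arcs.** Let $G$ be the group of item permutations that preserve the partition into genres and act on genres by $c\mapsto ac+b$, with $a$ a nonzero square. It preserves $P$ and $\tilde J$. By uniqueness, $F^\circ$ is $G$-equivariant. So the symmetric matrix

$$K=\sqrt{\lambda/\lambda'}\,(F^{\circ\top}PF^\circ)^{1/2}$$

is $G$-invariant.

Since $-1$ is not a square in $\mathbb F_q$, the group $G$ is transitive on *unordered* pairs of genres. Therefore $K_{ij}$ depends only on whether $i$ and $j$ are equal, share a genre, or lie in different genres. So $K$ is invariant under every permutation that preserves the partition into genres.

**Step 3: Unvisited genres are tied.** By Fact 4, some minimizer of $J_P$ has scores $F^\circ$ and item Gram matrix $K$. Optimality of $e_N$ shows that $F_N^\circ$ is the unique minimizer of $L_N(f)+\lambda f^\top K^+f$ over the range of $K$. Thus $F_N^\circ$ is fixed by every partition-preserving permutation that fixes $N$. These permutations are transitive on the items of the unvisited genres, so those items are tied.

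At most $D$ genres outside the core are visited, and all of them lie in the tail. So at most half of the tied candidates lie in the tail. The list therefore contains at most $Dk+|\mathcal B_\tau|/2$ tail items in expectation. As $|\mathcal B_\tau|=k(q-1)/2$, the recall bound follows.

**Step 4: Finitely many users.** The empirical distribution converges almost surely to $P$, whose support is finite. The penalties then confine the minimizers to a fixed compact set. By continuity, every limit point minimizes $J_P$, and Step 3 applies to it. $\square$

## E Proofs of Section 5

*Proof of Theorem 5.* **Step 1: Three vectors per item.** Let $G$ be the gradient of $\sum_u\Phi_u$ with respect to $E$. Its row $G_u$ lies in the span of $\{e_i:i\in R_u\}$. Define $y_i$ and $z_i$ as row $i$ of

$$\sum_{k\ge1}(\tilde A^\top)^{k-1}GW_k^\top\qquad\text{and}\qquad\sum_{k\ge1}\tilde A^{k-1}XW_k,$$

respectively. All neighbors of $u$ lie in $R_u$. Stationarity and the forward pass give

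$$-2\lambda_ux_u=G_uW_0^\top+\sum_{i\in R_u}\tilde A_{iu}\,y_i,\qquad e_u=x_uW_0+\sum_{i\in R_u}\tilde A_{ui}\,z_i.$$

So $e_u$ lies in the span of $\{e_iW_0^\top W_0,\ y_iW_0,\ z_i:i\in R_u\}$. If $W_0=0$, the second identity alone suffices. Taking inner products with the item embeddings, we obtain vectors $\Psi_{i1},\Psi_{i2},\Psi_{i3}\in\mathbb R^r$, shared by all users, with

$$f_u\in\operatorname{span}\{\Psi_{i1},\Psi_{i2},\Psi_{i3}:i\in R_u\}. \tag{6}$$

**Step 2: Count prediction tables.** We may assume $11s\le r$. A *table* is a $T\times r$ binary matrix whose rows are thresholded vectors of the form (6), with a common $\Psi$ and with one set of at most $s$ items per row.

There are at most $(er/s)^{sT}$ choices of these sets. For each choice, the entries are determined by the signs of $Tr$ quadratics in at most $3r^2+(3s+1)T\le11sT$ variables. By Fact 1, there are at most $\exp(CsT\log(er/s))$ tables.

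The tails are given by $T(r-2)$ independent fair bits. Apply Hoeffding's inequality, with a union bound over all tables and all $s$. With probability at least $1-2e^{-T}$, every table makes at least

$$\tfrac12T(r-2)-CTr\,\psi(s/r)$$

errors outside the cores. Fix a balanced model with this property.

**Step 3: Average over users.** For each type, choose its user with the smallest $\mathrm{err}_u$, together with the best threshold. For a type with no users, take the zero score vector. These rows form a table. So the uniform average over types of their errors is at least $1/2-1/r-C\psi(s/r)$.

The empirical type frequencies are within $\sqrt{T/n}\le r/\sqrt n$ of uniform in expected $\ell_1$ distance. Lemma D.1 completes the proof. $\square$

*Proof of Theorem 6.* Both models have $\nu\ge2/(3r)$, and both are balanced with probability $1-o(1)$. By Lemma 1 and Jensen's inequality,

$$1-\overline{\mathrm{Rec}}\le3\Big(\mathbb E\,\frac1n\sum_u\mathrm{Reg}_u^2\Big)^{1/4}.$$

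The tournament has disjoint cores, so it satisfies (A1) with $\Gamma=1/3$. Then $\epsilon_D\to0$ as $D\to\infty$, uniformly in $r$.

In the pair model, let $a_\tau$ be the indicator of $\mathcal C_\tau$. Then $\langle a_\tau,\theta_\tau\rangle=2/3$, while for $\sigma\ne\tau$,

$$\langle a_\tau,\theta_\sigma\rangle\le\frac13+\frac2{3|\mathcal B_\sigma|}\le\frac5{12}.$$

So (A2) holds with $\Delta=1/4$. For $D=\lceil900\log r\rceil$ we get $\epsilon_D\le5Dr^2e^{-D/288}\to0$.

In both cases $v\le Cr^3\log r$. Since $n\ge r^4$, the last two terms of Theorem 1 tend to $0$. For joint training, the first term of Theorem 2 is at most $1/C_\varepsilon$. Taking $C_\varepsilon$ large and $c_\varepsilon$ small gives the three positive claims.

For $s\le c_\varepsilon r$ and $n\ge r^4$, the error terms in Theorems 3 and 5 are at most $C\psi(2c_\varepsilon)+o(1)$. Decreasing $c_\varepsilon$ if necessary gives the two negative claims. $\square$
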